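# Order–Depth Trade-offs for High-Order Dynamic Graph Neural Networks with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2024) measure Dynamic Graph Neural Networks (DyGNNs) against the $k$-dimensional Dynamic Weisfeiler–Lehman test ($k$-DWL). Their guarantee for $k=2$ places no limit on depth. We ask how many layers per timestamp a network needs, in the worst case, to keep up with $k$-DWL on $n$ nodes. The network is deterministic and equivariant, uses DWL-style layers on $K$-tuples, and may keep unbounded memory. For fixed $2\le k\le K$, put
$$\theta=\max\{2k-1-K,\ k/2\}.$$
We prove that $n^{\theta-o(1)}$ layers are necessary and $O(n^{\lceil\theta\rceil}\log n)$ are sufficient. The exponents match for every even $k$, and for odd $k$ when $K\le(3k-3)/2$. Thus, for even $k$, each extra order lowers the exponent by one until it reaches $k/2$, and neither memory nor any larger fixed order lowers it further. The same bounds hold for the Weisfeiler–Lehman test on static colored graphs, where they improve the known trade-offs between dimension and iterations.

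## 1 Introduction

Wang et al. (2024) introduced the $k$-DWL tests as a scale for the expressive power of DyGNNs. They proved that their Global HopeDGN reaches 2-DWL when its component functions are injective, and they asked for networks of higher order. Their proof spends one layer on each iteration of the test. This is costly at higher orders, since even on static graphs the $k$-dimensional test can need $\Theta(n^{k-1})$ iterations (Döring & Neuen, 2026; Curticapean et al., 2026).

A designer has two natural ways to avoid this depth. The first is *memory*. If only a few events arrive at a time, states computed earlier might need only a short update. The second is *surplus order*. A network on $K$-tuples with $K>k$ might reach the conclusions of $k$-DWL in far fewer layers.

We bound what the two can achieve together. Table 1 shows the result for $k=6$.

| Order $K$ | 6 | 7 | 8 | 9 | 10 |
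|---|---|---|---|---|---|
| Earlier upper bound (static) | 5 | 5 | 5 | 5 | 5 |
| Earlier lower bound (static) | 5 | 2 | 3/2 | 6/5 | 1 |
| **This paper, upper and lower** | **5** | **4** | **3** | **3** | **3** |

*Table 1: Exponent of $n$ in the depth that order $K$ needs to match order 6. The last row holds with or without memory, and equals 3 for every fixed $K\ge8$. Section 2 gives the sources of the earlier bounds.*

The main contributions are as follows. Throughout, $2\le k\le K$ are fixed.

- We show that $K$-DWL makes every distinction of $k$-DWL within $O(n^{\lceil\theta\rceil}\log n)$ iterations, without memory.
- We construct streams on which every order-$K$ memory network, as defined in Section 3, needs $n^{\theta-o(1)}$ layers at some timestamp. Each node and each timestamp has $O(1)$ events. The bound survives unlimited computation before the last $O(1)$ events. Matching HopeDGN takes $\Omega(n)$ layers at every fixed order.
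- We deduce the same trade-off for static colored graphs. For even $k$, this determines its exponent for all $K\ge k$.

For odd $k$ and $K\ge(3k-1)/2$, our bounds leave the exponent between $k/2$ and $(k+1)/2$.

## 2 Related Works

**Dynamic graph neural networks.** Memory modules appear in JODIE (Kumar et al., 2019) and TGN (Rossi et al., 2020). Souza et al. (2022) show that node memory helps shallow message-passing networks and becomes redundant at sufficient depth. Wałęga & Rawson (2024) characterize two forms of temporal message passing by color refinement. We consider memory on tuples of any fixed order and quantify the depth it can save.

**Iterations of the Weisfeiler–Lehman test.** Lichter et al. (2019) used chains of matrix algebras to bound the number of iterations by $O(n\log n)$ for $k=2$. Grohe et al. (2023) extended this to $O(n^{k-1}\log n)$, and Döring & Neuen (2026) removed the logarithm. Our upper bound applies the algebra-chain method to larger matrices, which the surplus order can multiply. Grohe et al. (2025) proved a lower bound of $\Omega(n^{k/2})$, and Curticapean et al. (2026) raised it to $\Omega(n^{k-1})$. These results concern $K=k$, where the latest ones are sharper than ours by polylogarithmic factors.

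**Dimension versus iterations.** Berkholz & Nordström (2023) proved lower bounds that survive a larger dimension, using the hardness condensation of Razborov (2016). Grohe et al. (2023) obtained the exponent $\varepsilon_0k$ for a small absolute constant $\varepsilon_0$ and large $k$, on $k$-ary structures. Lichter & Vinall-Smeeth (2026) adapt that construction to graphs. De Rezende et al. (2025) obtained the exponent $k/(K-k+2)$ on graphs for $K\le2k-2$. We know of no earlier matching bounds for $K>k\ge3$.

Our construction borrows four ideas:

- the parity gadgets of Cai et al. (1992);
- the simulation of monotone circuits by Grohe (1999);
- from Curticapean et al. (2026), a counter whose variables are addressed by $k$-tuples;
- from hardness condensation, closures in expanders.

The new step is to store the counter in *which facts are known at an address*. The address itself can then follow an error-correcting code or a pseudorandom sequence.

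## 3 Preliminaries

**Dynamic graph.** A dynamic graph $\mathcal{DG}$ has a set $V$ of $n$ nodes with features, and undirected events $(u,v,t)$. Several events may share a timestamp. We write $\mathsf A^t_{u,v}$ for the list of times, up to and including $t$, at which $u$ and $v$ interact. For a tuple $s$, let $s[i\leftarrow w]$ be $s$ with entry $i$ replaced by $w$. The *type* $\mathrm{tp}_t(s)$ lists the features of the entries, the equalities among them, and their pairwise histories. Implicit constants depend on $k$ and $K$, and on $\varepsilon$ or $\eta$ where these appear.

**Dynamic WL tests.** Fix $t$ and $k\ge2$. The $k$-DWL test initially colors $s=(v_1,\dots,v_k)$ by the features of its entries. It then sets
$$c^{(l+1)}(s)=\mathrm{HASH}\Big(c^{(l)}(s),\ \{\!\{\big(c^{(l)}(s[i\leftarrow w]),\ \mathsf A^t_{w,v_i}\big)_{i\le k}: w\in V\}\!\}\Big).\tag{1}$$
The function HASH is injective and shared between graphs. The test *separates* two tuples if their colors differ at some iteration.

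**Memory networks.** An *order-$K$ memory network* keeps a state $h(s)$, from an arbitrary set, for every $s\in V^K$. All states are initially equal, and they persist between timestamps. At each timestamp $t$, the network applies layers of the form
$$h'(s)=\Phi\Big(h(s),\ \{\!\{h(s'):s'\in V^K\}\!\},\ \{\!\{\big((h(s[i\leftarrow w]))_{i\le K},\ \mathrm{tp}_t(s,w)\big):w\in V\}\!\}\Big).\tag{2}$$
The function $\Phi$ is arbitrary and may depend on $n$, $t$ and the layer. This covers node and pair memories, global pooling, Global HopeDGN and $K$-DWL. It excludes node identifiers, random features and any ordering of simultaneous events.

**Tracking.** The state of a $k$-tuple is that of the $K$-tuple obtained by repeating its last entry. A network *tracks $k$-DWL* if the following holds for any two $n$-node dynamic graphs with the same timestamps: after each timestamp, tuples that $k$-DWL separates have different states. Let $R_{k,K}(n)$ be the least number of layers per timestamp with which some order-$K$ memory network tracks $k$-DWL.

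## 4 Methods

Section 4.1 gives the upper bound. Section 4.2 encodes a simple kind of program as a pair of dynamic graphs. Section 4.3 builds slow programs, and Section 4.4 states the trade-off. All proofs are in Appendix B.

### 4.1 Saving depth with surplus order

A function of $k$ nodes can be read as a family of $n^{k-2j}$ matrices of size $n^j\times n^j$. Multiplying two such families involves $k+j$ nodes at once, so order $k+j-1$ can do it. An algebra of these families can grow only $O(n^{k-j})$ times.

**Proposition 1.** *There is $L=O(n^{\lceil\theta\rceil}\log n)$ with the following property. Let $s,s'$ be $K$-tuples in two $n$-node dynamic graphs. If they have the same $K$-DWL color after $L$ iterations, then $k$-DWL does not separate their first $k$ entries. This also holds when both tests are initialized with types.*

### 4.2 Encoding programs as dynamic graphs

**Programs.** Let $\Lambda=\mathbb F_2^d$. A *position* is an element of $[k]\times\Lambda$. An *address* is a vector $a\in\Lambda^k$, which we also view as the set of $k$ positions $(r,a_r)$.

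A *program* has a finite set of *registers* and a set of *gates* $(I,o,\delta)$. Here $I$ consists of one or two input registers, $o\notin I$ is the output register, and $\delta\in\Lambda^k$. Every register belongs to at least one and at most six gates. A register $\mathsf{in}$ is never an output, and a different register $\mathsf{out}$ is never an input. They come with addresses $a_{\rm in}$ and $a_{\rm out}$.

A *fact set* $F$ assigns a set of addresses $F(i)$ to each register $i$. Its successor is
$$F^+(o)=F(o)\ \cup\bigcup_{\text{gates }(I,o,\delta)}\Big(\delta+\bigcap_{i\in I}F(i)\Big).$$
Let $F_0(\mathsf{in})=\{a_{\rm in}\}$, with all other registers empty. Put $F_{\tau+1}=F_\tau^+$ and $F_\infty=\bigcup_\tau F_\tau$. We require $F_\infty(\mathsf{out})=\{a_{\rm out}\}$. The *running time* $\tau^*$ is the first $\tau$ with $F_\tau(\mathsf{out})\ne\emptyset$.

Each register also has a *universe* $U(i)\supseteq F_\infty(i)$. The inputs of any one gate must have the same universe. We take $U(\mathsf{in})=\{a_{\rm in}\}$ and $U(\mathsf{out})=\{a_{\rm out}\}$.

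**Cells and scopes.** Replace each register by $M$ *cells*. For each gate and each cell of its output register, choose a *scope* $e$. It consists of that output cell $o(e)$ and a set $I(e)$ containing $K+1$ cells from each input register. Any two scopes must share at most one cell. Appendix B.2 shows that a constant $M=M(K)$ suffices.

**Equations.** Take a variable $x[u,p]$ over $\mathbb F_2$ for each cell $u$ and position $p$. Write $X[u,a]=\sum_{p\in a}x[u,p]$. For $p=(r,\alpha)$, write $p+\delta=(r,\alpha+\delta_r)$. Given $b\in\mathbb F_2$, use three kinds of equations.

- *Gate equations.* For every scope $e$ of a gate $(I,o,\delta)$ and every position $p$,
$$E(e,p):\qquad x[o(e),p+\delta]+\sum_{u\in I(e)}x[u,p]=0.$$
- *Start equations.* For every cell $u$ of $\mathsf{in}$, $X[u,a_{\rm in}]=0$.
- *Final equation.* For one fixed cell $u^*$ of $\mathsf{out}$, $X[u^*,a_{\rm out}]=b$.

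**The dynamic graph $\mathcal{DG}_b$.** Each variable has a *bag* of two nodes, one per value. Each equation has a bag with one node per satisfying assignment of its variables.

Every occurrence of a variable $x$ in an equation $E$ gets its own timestamp, the same for both values of $b$. At that time, each node $\alpha$ in the bag of $E$ interacts with the node $\alpha(x)$ in the bag of $x$. The $kM$ timestamps of the start equations come last, and we call them *late*. All features are equal. We may pad both graphs with isolated nodes, each forming a bag without variables.

A program with $C$ gates yields $O(C2^d)$ nodes before padding. Each node and each timestamp has $O(1)$ events, and no pair interacts twice.

**Proposition 2.** *After the last timestamp, some $k$-tuple of $\mathcal{DG}_0$ is separated by $k$-DWL from every $k$-tuple of $\mathcal{DG}_1$.*

Either of two conditions on the universes prevents a network from getting ahead of the program. For $0<\eta<k/4$, put $\kappa=1+k/(2\eta)$ and $s_0=(K+1)(\kappa+k)$, and fix an integer $g>\kappa s_0$.

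- **Distance.** Any two distinct addresses of the universe differ in at least $K-k+2$ entries.
- **Expansion.** Any $m\le2g$ distinct addresses of the universe cover at least $(k/2+\eta)m$ positions.

**Proposition 3.** *Suppose all universes satisfy Distance, or all satisfy Expansion. Let an order-$K$ memory network apply any number of layers before the late timestamps, and at most $\tau^*-2$ layers in total at the late timestamps. Then some bijection from the $K$-tuples of $\mathcal{DG}_0$ to those of $\mathcal{DG}_1$ preserves final states and equalities between entries.*

### 4.3 Small programs with long running time

Let $T$ be a power of two and $D\ge1$. Take vectors $\delta_1,\dots,\delta_D\in\Lambda^k$ and functions $H_1,\dots,H_D:\mathbb Z_T\to\mathbb F_2$. For $0\le\nu\le D$, define
$$a^\nu(\xi)=\sum_{\mu\le\nu}H_\mu(\xi+1)\,\delta_\mu+\sum_{\mu>\nu}H_\mu(\xi)\,\delta_\mu.\tag{3}$$
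Our program stores the bits of a counter $\xi$ as facts at the address $a^0(\xi)$. It computes the next value there and carries it, in $D$ stages, to $a^D(\xi)=a^0(\xi+1)$.

**Proposition 4.** *Suppose every $a^\nu$ is injective, and a Boolean circuit of size $C\ge D+\log_2T$ computes $H_1,\dots,H_D$. Then there is a program with $O(C^2)$ gates and running time at least $T-1$, in which every universe is a singleton or the range of some $a^\nu$.*

**Proposition 5.** *For all large $d$, there are programs with $d^{O(1)}$ gates and the following properties.*

1. *If $K\le2k-2$, there is one whose universes satisfy Distance, with $\tau^*=\Omega(2^{d(2k-1-K)})$.*
2. *For each fixed $0<\eta<k/4$, there is one whose universes satisfy Expansion, with $\tau^*=\Omega(2^{d(k/2-2\eta)})$.*

### 4.4 The order–depth trade-off

**Theorem 6.** *Fix $2\le k\le K$ and $\varepsilon>0$, and let $\theta=\max\{2k-1-K,k/2\}$. For all large $n$,*
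$$n^{\theta-\varepsilon}\ \le\ R_{k,K}(n)\ \le\ O(n^{\lceil\theta\rceil}\log n).$$
*Moreover, $R_{k,K}(n)=\Omega(n)$. Both lower bounds hold on featureless streams with $O(1)$ events per node and per timestamp, even if depth is unrestricted at all but the last $O(1)$ timestamps.*

For $k=2$, the theorem says that maintaining the full power of Global HopeDGN takes between $\Omega(n)$ and $O(n\log n)$ layers per timestamp, at every fixed order.

The static form uses the folklore test $k$-FWL, recalled in Appendix A.

**Corollary 7.** *Fix $2\le k\le K$ and $\varepsilon>0$. If $k$-FWL distinguishes two vertex-colored graphs on $n$ vertices, then $K$-FWL does so within $O(n^{\lceil\theta\rceil}\log n)$ iterations. For all large $n$, there is such a pair of bounded degree on which $K$-FWL needs at least $n^{\theta-\varepsilon}$ iterations.*

## 5 Conclusions

For even $k$, we have determined the exponent of the depth that an order-$K$ memory network needs to track $k$-DWL. Surplus order lowers it from $k-1$ to $k/2$, which is reached at $K=3k/2-1$. Recomputing from scratch at each timestamp already attains the optimal exponent.

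Two questions remain. The first is the exponent for odd $k$ and $K\ge(3k-1)/2$. The second is the depth needed on typical streams. Our lower bounds are asymptotic and worst-case, use simultaneous events, and do not bound the average depth over a stream.

## Appendix A. The static Weisfeiler–Lehman test

View a vertex-colored graph as a dynamic graph with one timestamp and with the colors as features. The $k$-FWL test starts from the types of $k$-tuples and applies (1) without the history terms. For $k\ge2$, those terms are determined by the colors of the tuples $s[i\leftarrow w]$. So $k$-FWL is exactly (1) initialized with types. It *distinguishes* two graphs at an iteration if their multisets of colors differ there.

## Appendix B. Proofs

### B.1 Proof of Proposition 1

We first bound chains of algebras, following the idea of Lichter et al. (2019).

**Lemma 8.** *A strictly increasing chain of $*$-subalgebras of $M_N(\mathbb C)$, not necessarily unital, has at most $2N+1$ members.*

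*Proof.* Embed the algebras in a corner of $M_{N+1}(\mathbb C)$ and adjoin its identity. The chain remains strict. Each member is now isomorphic to some $\bigoplus_{i=1}^{b}M_{d_i}(\mathbb C)$ with $\rho:=\sum_id_i\le N+1$. The integer $2\rho-b$ lies in $[1,2N+1]$, so it suffices to show that it increases along the chain.

A unital inclusion into $\bigoplus_{l=1}^{b'}M_{d'_l}(\mathbb C)$ has a multiplicity matrix $(m_{il})$. This matrix has no zero row or column, and $d'_l=\sum_im_{il}d_i$. Hence
$$\rho'-\rho=\sum_id_i\Big(\sum_lm_{il}-1\Big)\ \ge\ \sum_{i,l}m_{il}-b\ \ge\ \max\{0,\ b'-b\}.$$
Thus $2\rho'-b'\ge2\rho-b$. Equality forces $\rho'=\rho$ and $b'=b$. In that case $(m_{il})$ is a permutation matrix, and the two algebras coincide. ∎

*Proof of Proposition 1.* Let $V,V'$ be the two node sets and put $\Omega_m=V^m\sqcup V'^m$. For $m\le K$, say that a function $f$ on $\Omega_m$ has *depth $L$* if, for every map $\iota:[m]\to[K]$, the $K$-DWL color $c^{(L)}(s)$ determines $f(s_{\iota(1)},\dots,s_{\iota(m)})$. Pointwise operations and permutations of arguments preserve depth.

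**Summation costs one iteration.** Let $m\le K$. Suppose $G(v_1,\dots,v_m,w)$ is a function of the histories $\mathsf A^t_{w,v_i}$ and of depth-$L$ terms, each involving at most $K$ of the variables. Then $\sum_wG$ has depth $L+1$.

To see this, fix $\iota$. A term without $w$ is determined by $c^{(L)}(s)$. A term with $w$ leaves some entry $i$ of $s$ unused, so it is determined by $c^{(L)}(s[i\leftarrow w])$. Equation (1) therefore determines the sum.

**The algebra.** Let $j=\min\{K-k+1,\lfloor k/2\rfloor\}$, so that $k-j=\lceil\theta\rceil$. Split a $k$-tuple as $(p,x,y)$, with lengths $k-2j$, $j$ and $j$. For complex functions on $\Omega_k$, define
$$(f\cdot f')(p,x,y)=\sum_zf(p,x,z)f'(p,z,y),\qquad f^*(p,x,y)=\overline{f(p,y,x)},$$
where $z$ ranges over the $j$-tuples of the same graph. These functions form a $*$-algebra of block-diagonal matrices of size $N=2n^{k-j}$.

A product involves $k+j\le K+1$ variables, and each factor involves $k\le K$. Summing out the entries of $z$ one at a time shows that a product adds at most $j$ to the depth.

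**The accelerated refinement.** Let $\chi_0$ be the initial $k$-DWL coloring. It has depth 0 under either initialization. Given $\chi_i$, define:

- $\mathcal B_i$, the $*$-algebra generated by the indicators of the classes of $\chi_i$;
- $\bar\chi_i$, the coloring by the values of all functions in $\mathcal B_i$;
- $\chi_{i+1}$, the result of applying one step of (1) to $\bar\chi_i$.

Each of $\chi_i,\bar\chi_i,\chi_{i+1}$ refines the preceding coloring, so $\mathcal B_i\subseteq\mathcal B_{i+1}$.

Since $\dim\mathcal B_i\le2n^k$, this algebra is spanned by products of at most $2n^k$ generators and their adjoints. Evaluating these products along balanced trees shows that passing from $\chi_i$ to $\chi_{i+1}$ adds $O(\log n)$ to the depth.

By Lemma 8, $\mathcal B_{i+1}=\mathcal B_i$ for some $i\le2N$. The indicators of $\chi_{i+1}$ then lie in $\mathcal B_i$, so (1) splits no class of $\bar\chi_i$. This coloring refines $\chi_0$, so by induction it refines every $k$-DWL coloring. Its depth is $O(N\log n)$, as required. ∎

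### B.2 Choice of scopes and proof of Proposition 2

**Choice of scopes.** A gate shares a register with at most 15 other gates. Color the gates with 16 colors so that gates sharing a register get different colors. Give each color $2K+3$ *offsets*, using each of $2^0,\dots,2^{J-1}$ once, where $J=16(2K+3)$. Let $M=2^{J+1}$, and index the cells of each register by $\mathbb Z_M$.

A gate assigns one offset of its color to its output and $K+1$ others to each input. For $z\in\mathbb Z_M$, its $z$-th scope contains the cell $z+\omega$ of a register for each offset $\omega$ assigned to that register.

If two scopes share two cells, then $\omega_1-\omega_2\equiv\omega_1'-\omega_2'\pmod M$ for offsets $\omega_1\ne\omega_2$ of the first and $\omega'_1,\omega'_2$ of the second. By the size of $M$, this is an equality of integers. It forces $\omega_1=\omega_1'$. The two gates share a register and a color, so they are equal, and then so are the scopes.

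*Proof of Proposition 2.* Every equation has at least two variables, so each variable takes both values in its bag. Hence every node has an event at each timestamp belonging to its bag. Apart from padding, different bags have different nonempty sets of timestamps. After one iteration, the color of a tuple therefore determines the bags of its non-padding entries.

Let $B_1,\dots,B_k$ be bags, and let $\lambda_r$ be a linear form in the variables of $B_r$. Say that these data *certify* $\beta\in\mathbb F_2$ if, for some $l\ge1$,
$$c^{(l)}(s)=c^{(l)}(s')\quad\Longrightarrow\quad\sum_r\lambda_r(s_r+s'_r)=\beta$$
for all $s\in\prod_rB_r$ in $\mathcal{DG}_0$ and all $s'$ in $\mathcal{DG}_1$. Certificates on the same bags can be added.

**Moving one bag.** Suppose $\lambda_r$ is a single variable $x$, and $B'_r$ is joined to $B_r$ by an occurrence of $x$. Then the certificate remains valid with $B'_r$ in place of $B_r$.

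Indeed, let $s,s'$ lie over the new bags and have equal colors at iteration $l+1$. Choose a neighbor $w\in B_r$ of $s_r$. By (1), some node $w'$ has the same history with $s'_r$, and $s[r\leftarrow w]$ and $s'[r\leftarrow w']$ have equal colors at iteration $l$. Since $w(x)=s_r(x)$ and $w'(x)=s'_r(x)$, the old certificate gives the new one.

Say that $(u,a)$ certifies $\beta$ if the variables $x[u,(r,a_r)]$, in their own bags, do. We show that $(u,a)$ certifies 0 whenever $u$ is a cell of a register $i$ and $a\in F_\tau(i)$.

[Base Case] Let $s$ lie in the variable bags of a start equation. Its entries sum to 0 exactly when they have a common neighbor at the timestamps of that equation. This holds in both graphs, and $c^{(1)}(s)$ detects it.

[Inductive Step] Let $e$ be a scope of a gate $(I,o,\delta)$, and let $a\in F_\tau(i)$ for all $i\in I$. For each $u\in I(e)$, move the certificate for $(u,a)$ to the bags of the equations $E(e,(r,a_r))$. Add these certificates. By the gate equations, the form in the $r$-th bag now equals its output variable. Moving to the bags of those variables shows that $(o(e),a+\delta)$ certifies 0.

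In particular, $(u^*,a_{\rm out})$ certifies 0. The base-case argument, applied to the final equation, shows that it also certifies 1. So no tuple of $\mathcal{DG}_0$ over these bags keeps the same color as any tuple of $\mathcal{DG}_1$. ∎

### B.3 Proof of Proposition 3

We attach a small linear system to each small set of bags and show that its solutions can be extended. We then use these solutions to match tuples of the two graphs.

For a set $\varphi$ of addresses, let $\partial\varphi$ be the set of positions lying in an odd number of its members.

**Step 1: closures.** Under Distance, let $\mathrm{cl}_U$ be the identity map on sets of positions.

Under Expansion, call a set $S$ of positions *closed* for $U$ if every $\varphi\subseteq U$ with $|\varphi|\le g$ and $\partial\varphi\subseteq S$ has all its members contained in $S$. The set of all positions is closed, and so is any intersection of closed sets. Let $\mathrm{cl}_U(S)$ be the least closed superset of $S$. We claim that
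$$|\mathrm{cl}_U(S)|\le\kappa|S|\qquad\text{whenever }|S|\le s_0.\tag{4}$$

Start from $S$. While the current set is not closed, take a violating $\varphi$, discard the members already contained in the set, and add the positions of the others. Each new position lies in at least two of the added addresses. So after $m$ addresses have been added in total, the set has at most $|S|+km/2$ positions.

If $m\le2g$, Expansion gives $(k/2+\eta)m\le|S|+km/2$, and hence $m\le|S|/\eta\le g$. Each step adds at most $g$ addresses, so this bound persists by induction. The process therefore ends with at most $\kappa|S|$ positions, proving (4).

In both cases $\mathrm{cl}_U$ is monotone and idempotent, and $\mathrm{cl}_U(\emptyset)=\emptyset$.

**Step 2: local systems.** A cell inherits the universe and facts of its register. Let $P$ be a set of at most $K+1$ bags.

- For a scope $e$, let $S_e(P)$ be the closure of $\{p:\text{the bag of }E(e,p)\text{ is in }P\}$, taken for the universe of the inputs of $e$.
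- For a cell $u$, collect all $p$ such that $x[u,p]$ occurs in a bag of $P$ or in some $E(e,p')$ with $p'\in S_e(P)$. Let $S_u(P)$ be the closure of this set for $U(u)$.

These sets are monotone in $P$. For $P\subseteq Q$ with $|Q|\le K+1$, they have the following property.

> **(⋆)** If all members of $\varphi\subseteq U(u)$ are contained in $S_u(Q)$, and $\partial\varphi\subseteq S_u(P)$, then all members of $\varphi$ are contained in $S_u(P)$.

Under Distance, it suffices to show $|\varphi|\le1$. The universes of $\mathsf{in}$ and $\mathsf{out}$ are singletons. For any other cell $u$, each bag involves at most one variable $x[u,p]$, so $|S_u(Q)|\le K+1$. Two distinct addresses would cover at least $K+2$ positions.

Under Expansion, two applications of (4) give $|S_u(Q)|\le\kappa s_0<g$. Any $g$ addresses cover at least $g$ positions, so $|\varphi|<g$. Then (⋆) holds because $S_u(P)$ is closed.

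For a fact set $F\subseteq F_\infty$, define a system $\Sigma_F(P)$ in the variables $x[u,p]$ with $p\in S_u(P)$. It consists of:

- the equations $E(e,p)$ with $p\in S_e(P)$;
- the equations $X[u,a]=0$ with $a\in F(u)$ and $a\subseteq S_u(P)$;
- the equation $X[u^*,a_{\rm out}]=1$, if $a_{\rm out}\subseteq S_{u^*}(P)$.

Call the last two kinds *address equations*. The system grows with both $F$ and $P$.

**Step 3: extension.**

**Lemma 9.** *Suppose $F\subseteq F_\infty$ and $F^+(\mathsf{out})=\emptyset$. If $P\subseteq Q$ and $|Q|\le K+1$, then every solution of $\Sigma_{F^+}(P)$ extends to a solution of $\Sigma_F(Q)$. In particular, taking $P=\emptyset$, the system $\Sigma_F(Q)$ is solvable.*

*Proof.* Take a sum of equations of $\Sigma_F(Q)$ whose left side involves only variables of $\Sigma_{F^+}(P)$. By linear algebra, it suffices to write it as a sum of equations of $\Sigma_{F^+}(P)$. Let $Y_e$ be the set of $p$ for which $E(e,p)$ is used. Let $\varphi_u$ be the set of addresses whose equation at $u$ is used.

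Consider a scope $e$ with $Y_e\ne\emptyset$, belonging to a gate $(I,o,\delta)$. Then $Q$ contains the bag of some $E(e,p)$. At most $K$ bags of $Q$ are not of this form, and each of them involves at most one cell of $e$. So every input register $i\in I$ has a cell $u_i\in I(e)$ involved in none of these other bags. By Step 2,
$$S_{u_i}(P)=S_e(P),\qquad S_{u_i}(Q)=S_e(Q).$$

No other scope used in the sum contains $u_i$. The coefficient of $x[u_i,p]$ vanishes for $p\notin S_e(P)$, so $Y_e$ and $\partial\varphi_{u_i}$ agree outside $S_e(P)$. Let $\psi_i$ consist of the members of $\varphi_{u_i}$ not contained in $S_e(P)$. Then $Y_e$ and $\partial\psi_i$ also agree outside $S_e(P)$.

If $I=\{i,i'\}$, apply (⋆) to the symmetric difference of $\psi_i$ and $\psi_{i'}$. It must be empty. We may therefore write $\psi_e$ for the common set.

Every $a\in\psi_e$ lies in $F(i)$ for all inputs $i$, so $a+\delta\in F^+(o)$. Also $a\subseteq S_e(Q)$. The sum of the $k$ equations $E(e,p)$, $p\in a$, is
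$$X[o(e),a+\delta]+\sum_{u\in I(e)}X[u,a]=0.$$
This is also a sum of address equations of $\Sigma_{F^+}(Q)$. Add both expressions to our sum, for all such $e$ and all $a\in\psi_e$, and cancel repeated equations. The sum is unchanged. Each $Y_e$ becomes $Y_e\triangle\partial\psi_e\subseteq S_e(P)$, so all remaining gate equations belong to $\Sigma_{F^+}(P)$.

Since $F^+(\mathsf{out})=\emptyset$, each pair $(u,a)$ has at most one address equation. Let $\varphi'_u$ be the set of addresses now used at $u$. The whole sum and the remaining gate equations involve only variables of $\Sigma_{F^+}(P)$. Hence $\partial\varphi'_u\subseteq S_u(P)$. By (⋆), all remaining address equations belong to $\Sigma_{F^+}(P)$ as well. ∎

**Step 4: matching states.** We use $F=\emptyset$ before the late timestamps and $F=F_\tau$ afterwards.

A solution $\sigma$ of $\Sigma_{F_\tau}(P)$ defines a *shift* on each bag $B\in P$, namely $\alpha\mapsto\alpha+\sigma|_B$. This is a bijection from $B$ in $\mathcal{DG}_0$ to $B$ in $\mathcal{DG}_1$, because $\sigma$ satisfies the equation of $B$, if any, with $b=1$. Shifts preserve types, since both ends of an event have their shared variable shifted by the same value.

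For $F=\emptyset$, define shifts in the same way, except that they act as the identity on the bags of start equations. These shifts preserve types before the late timestamps, when the nodes of those bags are isolated.

Let $P(s)$ be the set of bags meeting a $K$-tuple $s$ of $\mathcal{DG}_0$, and let $s^\sigma$ be its shift. Consider the statement
$$\mathrm{Inv}(F):\qquad h(s)=h(s^\sigma)\ \text{ for all }s\text{ and all solutions }\sigma\text{ of }\Sigma_F(P(s)).$$
Suppose $\mathrm{Inv}(F)$ holds and $F^+(\mathsf{out})=\emptyset$. By Lemma 9, we can choose one solution for each $K$-tuple of bags. The resulting shifts form a bijection of all $K$-tuples that preserves states and equalities. In particular, the two multisets of states agree.

[Base Case] $\mathrm{Inv}(\emptyset)$ holds initially, since all states are equal.

[Inductive Step] Suppose $\mathrm{Inv}(F)$ holds before a layer and $F^+(\mathsf{out})=\emptyset$. We show that $\mathrm{Inv}(F^+)$ holds after it. Let $\sigma$ solve $\Sigma_{F^+}(P(s))$. The first two arguments of (2) agree for $s$ and $s^\sigma$.

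For each bag $B$, Lemma 9 extends $\sigma$ to a solution $\sigma'$ of $\Sigma_F(P(s)\cup\{B\})$. Match each $w\in B$ with its shift by $\sigma'$. The types of the extended tuples agree. Moreover, $\sigma'$ restricts to a solution of $\Sigma_F(P(s[i\leftarrow w]))$ for every $i$, so the states of the replaced tuples agree. Thus the third argument of (2) agrees too.

Since $\emptyset^+=\emptyset$, the statement $\mathrm{Inv}(\emptyset)$ holds after any number of early layers. Just before the first late timestamp, it implies $\mathrm{Inv}(F_0)$. Indeed, a solution for $F_0$ is also one for $\emptyset$. Its two shifts differ by a permutation of nodes that have had no events, and such a permutation preserves states by equivariance.

After $l\le\tau^*-2$ late layers, we therefore have $\mathrm{Inv}(F_l)$ and $F_l^+(\mathsf{out})=\emptyset$. This gives the required bijection. ∎

### B.4 Proof of Proposition 4

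Take a Boolean circuit of size $O(C)$ and fan-in at most two. On input $\xi$, it computes the bits of $\xi+1\bmod T$, the bits $\Delta_\nu=H_\nu(\xi)+H_\nu(\xi+1)$, and a flag for $\xi=T-1$. A *copy gate* is a program gate with one input and $\delta=0$. The program has three parts.

1. **Stage 0.** Each wire $\omega$ has registers $\omega^0_0$ and $\omega^1_0$. For each Boolean operation $\omega=f(\omega',\omega'')$ and all bits $\beta',\beta''$, add the gate
$$\big(\{(\omega')^{\beta'}_0,(\omega'')^{\beta''}_0\},\ \omega_0^{f(\beta',\beta'')},\ 0\big).$$
Treat unary operations in the same way.
2. **Stages $\nu=1,\dots,D$.** Let $\omega$ be a bit of $\xi+1$, or one of the $\Delta_\mu$ with $\mu>\nu$. For all bits $\beta,\beta'$, add the gate
$$\big(\{\omega^\beta_{\nu-1},(\Delta_\nu)^{\beta'}_{\nu-1}\},\ \omega^\beta_\nu,\ \beta'\delta_\nu\big).$$
3. **Feedback and endpoints.** Copy the stage-$D$ registers for $\xi+1$ to the corresponding stage-0 input registers. Copy $\mathsf{in}$ to the value-0 register of every input wire. Copy the value-1 register of the flag to $\mathsf{out}$.

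Set $a_{\rm in}=a^0(0)$ and $a_{\rm out}=a^0(T-1)$. The universe at stage $\nu$ is the range of $a^\nu$.

Each register is written by at most four gates. If it is read by more than two, distribute its readers along a chain of copies with the same universe. Delete registers that belong to no gate. Every register now belongs to at most six gates, and there are $O(C^2)$ gates in all.

We claim that every address in $F_\tau(\omega^\beta_\nu)$, or in a copy of that register, equals $a^\nu(\xi)$ for some $\xi\le\tau$ on which $\omega$ has value $\beta$. Here counter values are taken in $\{0,\dots,T-1\}$.

The claim follows by induction on $\tau$. The gates fed by $\mathsf{in}$ supply the input bits for $\xi=0$. When a gate fires on two inputs, injectivity of $a^\nu$ shows that both refer to the same $\xi$. Stage-0 gates then compute the correct wire value. Later stages produce the correct address because $a^\nu(\xi)=a^{\nu-1}(\xi)+\Delta_\nu\delta_\nu$. Only feedback changes $\xi$, replacing it by $\xi+1\bmod T$.

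Conversely, induction on $\xi$, and for fixed $\xi$ along the circuit and the stages, shows that all these facts are eventually derived. Hence $F_\infty(\mathsf{out})=\{a_{\rm out}\}$ and $\tau^*\ge T-1$. ∎

### B.5 Proof of Proposition 5

Put $q=2^d$. Singleton universes satisfy both conditions, so we need only check the ranges of the maps (3).

**Part 1.** Identify $\Lambda$ with $\mathbb F_q$, where $q\ge k$. Take a Reed–Solomon code of length $k$ and dimension $2k-1-K$. Its minimum distance is $K-k+2$.

Let $\delta_1,\dots,\delta_D$ be an $\mathbb F_2$-basis of the code, so $D=d(2k-1-K)$. Put $T=2^D$, and let $H_\mu(\xi)$ be the $\mu$-th lowest bit of $\xi$.

The address $a^\nu(\xi)$ encodes the lowest $\nu$ bits of $\xi+1$ and the remaining bits of $\xi$. These determine $\xi$, so $a^\nu$ is injective. Its range lies in the code and therefore satisfies Distance. Apply Proposition 4.

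**Part 2.** Let $T$ be the largest power of two not exceeding $q^{k/2-2\eta}$. Let $\delta_1,\dots,\delta_D$ be the standard basis of $\Lambda^k$, so $D=kd$.

Identify the binary expansions of counter values with elements of $\mathbb F_T$. Independently for each $\mu$, choose a uniformly random polynomial of degree less than $2g$ over $\mathbb F_T$. Let $H_\mu(\xi)$ be the first bit of its value at $\xi$. These functions have circuits of size $d^{O(1)}$, and each is uniform and $2g$-wise independent.

Fix $\nu$ and $m\le2g$ distinct counter values. The $km$ entries of their addresses under $a^\nu$ are independent and uniform in $\Lambda$. Reveal the entries in order. Each repeats an earlier position with conditional probability at most $m/q$.

If the addresses cover fewer than $(k/2+\eta)m$ positions, there are more than $(k/2-\eta)m$ repeats. This has probability at most $2^{km}(m/q)^{(k/2-\eta)m}$. A union bound gives total failure probability at most
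$$(D+1)\sum_{m=1}^{2g}T^m\,2^{km}\,(m/q)^{(k/2-\eta)m}=O(d\,q^{-\eta}).$$
For large $d$, some choice of polynomials avoids all failures. The case $m=2$ shows that every $a^\nu$ is injective, and the ranges satisfy Expansion. Apply Proposition 4. ∎

### B.6 Proof of Theorem 6

For the upper bound, use one layer at each timestamp to reset the states to the initial colors. Then run the $L$ iterations of Proposition 1.

For the lower bounds, encode a program to which Proposition 3 applies. Suppose a network uses at most $R$ layers at each late timestamp, with $kMR\le\tau^*-2$. Pad the tuple from Proposition 2 to length $K$. By Proposition 3, it has the same final state as some padded $k$-tuple of $\mathcal{DG}_1$. Since $k$-DWL separates these tuples, the network does not track it. Tracking therefore requires
$$R>\frac{\tau^*-2}{kM}.$$

The programs of Proposition 5 give graphs with $2^dd^{O(1)}$ nodes. For large $n$, we can choose $d$ so that they have at most $n$ nodes and $2^d\ge n/(\log n)^{O(1)}$. Pad them to exactly $n$ nodes.

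If $\theta=2k-1-K$, part 1 gives $R\ge n^\theta/(\log n)^{O(1)}$. Otherwise $\theta=k/2$, and part 2 with $2\eta<\varepsilon$ gives $R\ge n^{\theta-\varepsilon}$ for large $n$.

Finally, take $d=0$ and a chain of $m$ copy gates from $\mathsf{in}$ to $\mathsf{out}$. All universes are singletons, $\tau^*=m$, and the graphs have $O(m)$ nodes. This gives $R=\Omega(n)$. ∎

### B.7 Proof of Corollary 7

Apply Proposition 1 with types as initial colors. After $L$ iterations, the color of a $K$-tuple determines all $k$-FWL colors of its first $k$ entries. Each $k$-tuple has $n^{K-k}$ extensions. So equal multisets of $K$-FWL colors at iteration $L$ imply equal multisets of $k$-FWL colors at every iteration. This proves the upper bound.

For the lower bound, take the graphs from Appendix B.6, with $\varepsilon/2$ in place of $\varepsilon$. Color each node by the set of timestamps of its events, and turn each event into an unlabeled edge.

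The colors of the two ends of an edge determine its timestamp. Hence $k$-FWL on these static graphs refines $k$-DWL on the dynamic ones, and distinguishes them by Proposition 2.

At the last timestamp, a memory network can recover the vertex colors and tuple types in one layer. It can then run one $K$-FWL iteration per layer. By Proposition 3, $K$-FWL does not distinguish the graphs within $\tau^*-3$ iterations. For large $n$, this is at least $n^{\theta-\varepsilon}$. ∎
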